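\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,fullpage,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\cp}{\mathcal{C}}
\newcommand{\thet}{\vartheta}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{The worst case of self-concordant barrier interior point methods\\
is close to the square root of the number of bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Allamigeon, Gaubert and Vandame proved that every self-concordant barrier interior point method needs $2^d-1$ iterations on some linear program with $d$ variables and $2d$ constraints. We treat an arbitrary number $m$ of constraints. For $m\geq 2d$, we give explicit programs that require about $(2m/d)^{d/2}$ iterations, which is superexponential in $d$ as soon as $m/d\to\infty$. Steps along rational curves of degree $q$ save at most a factor $q$. Conversely, we show that the central path of every linear program can be followed, in a neighborhood whose width depends only on $m$, with $O(m^2)\binom{m}{d}^{1/2}$ segments. Up to polynomial factors, the worst case thus lies between $\binom md^{0.45}$ and $\binom md^{0.5}$ for all $m>d$. It is $\Theta(m^{\lfloor d/2\rfloor})$ in every fixed dimension, and $m^2/4+O(m)$ in dimension four.
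\end{abstract}

\section{Introduction}

In the framework of Nesterov and Nemirovskii~\cite{NN94}, an interior point method (IPM) is guided by a self-concordant barrier of the feasible set. We study these methods on linear programs
\begin{equation}\label{eq:lp}
\text{Minimize}\enspace c(x)\enspace\text{subject to}\enspace x\in\Pcal\coloneqq\{x\in\R^d\colon s_1(x)\geq0,\dots,s_m(x)\geq0\}\,,
\end{equation}
where $c$ and the slacks $s_i$ are affine functions. We assume throughout that $d\geq2$, that $\Pcal$ is bounded, that all the slacks are positive at some point, and that $c$ is not constant. We normalize $c$ so that $c(\Pcal)=[0,1]$.

A self-concordant barrier $f$ on the interior of $\Pcal$, with complexity value $\thet$, defines a \emph{central path}, whose point $\cp(\eta)$ minimizes $\eta c+f$. A path-following method starts near the analytic center $\cp(0)$ and moves inside a neighborhood of this curve, by one segment per iteration. The classical analysis shows that $O(\sqrt\thet\log(\thet/\varepsilon))$ iterations bring $c$ below $\varepsilon$.

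This bound cannot be replaced by a polynomial in $d$ and $m$. Indeed, Allamigeon, Gaubert and Vandame~\cite{AGV22} constructed programs with $m=2d$ on which $2^d-1$ iterations are necessary, whatever the barrier. Their theorem does not tell how the worst case grows with the number of constraints. For instance, it is compatible with $O(2^dm)$ iterations always being enough. The known upper bound is of a different order, namely the number of vertices of $\Pcal$ times a polynomial~\cite{ADLNV}.

\paragraph{Contributions.} We strengthen the lower bound of~\cite{AGV22} to a bound in both $d$ and $m$, and we prove that the new bound is nearly optimal.

Both results are stated with a neighborhood that involves no barrier, built on the max central path of~\cite{ADLNV}. For an affine function $h$ that is nonnegative on $\Pcal$, and for a \emph{width} $\Lambda\geq1$, let
\[
h^{\max}(g)\coloneqq\max\{h(x)\colon x\in\Pcal,\ c(x)\leq g\}\,,\qquad
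\Ncal_\Lambda\coloneqq\Big\{x\in\Pcal\colon s_i(x)\geq \frac{s_i^{\max}(c(x))}{\Lambda}\ \text{for all } i\Big\}\,.
\]
The multiplicative neighborhoods of the central path of any barrier lie in $\Ncal_\Lambda$ for some $\Lambda=O(\thet)$, and $c\geq1/\Lambda$ near the analytic center (Proposition~\ref{prop:barrier}). A lower bound for curves in $\Ncal_\Lambda$ therefore applies to all self-concordant barrier IPMs, even to those that change their barrier along the way.

Our programs are as follows. Let $k\coloneqq\lfloor d/2\rfloor$, let $K_1,\dots,K_k\geq4$ be even integers, and let $t\geq2$. Set $N_0\coloneqq1$ if $d$ is even, $N_0\coloneqq2$ if $d$ is odd, $N_j\coloneqq K_jN_{j-1}$ and $N\coloneqq N_k$. For $v\in\R^2$, write $\ell_b(v)\coloneqq t^{-b}v_1+t^{b-1}v_2$. The unknowns are $v^0,\dots,v^k\in\R^2$:
\begin{equation}\label{eq:poly}
\begin{array}{rll}
\text{Minimize} & v^k_1 \\[.5ex]
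\text{subject to} & \ell_{rN_{j-1}}(v^j)\geq\ell_{(r\bmod 2)N_{j-1}}(v^{j-1}) & \text{for } 1\leq j\leq k,\ 1\leq r<K_j\,,\\[.5ex]
& \ell_{N_j/2}(v^j)\leq\ell_{N_j/2}(v^{j-1}) & \text{for } 1\leq j\leq k\,,\\[.5ex]
& v^0_2\leq v^0_1\leq t^2v^0_2 & \text{if $d$ is odd}\,,\\[.5ex]
& v^0_1=v^0_2 & \text{if $d$ is even}\,,\\[.5ex]
& v^k_2=1\,.
\end{array}\tag{\textsc{poly}}
\end{equation}
Once the equalities are eliminated, there are $d$ variables and $m=K_1+\dots+K_k+2(d-2k)$ constraints. Our main result is the following, where the objective is normalized as above.

\begin{theorem}\label{th:lower}
Let $\Lambda\geq1$ and $t>32\Lambda^3$. In the program~\eqref{eq:poly}, a polygonal curve in $\Ncal_\Lambda$ that reduces the objective from at least $1/\Lambda$ to at most $t^{3-2N}$ has at least $N-1$ segments. If such a curve is made of rational arcs of degree at most $q$ instead, then it has at least $(N-1)/q$ arcs.
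\end{theorem}

The choice $K_j=4$ gives $m=2d$ and $N=2^d$, which is the bound of~\cite{AGV22}. If $d$ is even and $m\geq2d$ is a multiple of $d$, the choice $K_j=2m/d$ gives
\[
N=(2m/d)^{d/2}\,.
\]
Thus $d^2$ constraints already force $2^{\Omega(d\log d)}$ iterations. The second assertion of the theorem covers higher-order and arc-search methods. The next result shows that there is little room for further improvement.

\begin{theorem}\label{th:upper}
There is a width $\Lambda=m^{O(m)}$ such that every program~\eqref{eq:lp} admits a polygonal curve in $\Ncal_\Lambda$, from a point with $c=1/2$ to an optimal solution, with at most $6(m+1)^2\binom md^{1/2}$ segments.
\end{theorem}

As a consequence, the IPM of~\cite{ADLNV} always stops after $O(m^{4.5}\log m)\binom md^{1/2}$ iterations (Corollary~\ref{cor:slls}).

To compare the two bounds, let $T(d,m)$ be the least integer $T$ with the following property: for some $\Lambda$, every program with $d$ variables and $m$ constraints admits a curve with at most $T$ segments in $\Ncal_\Lambda$, from a point with $c\geq1/\Lambda$ to an optimal solution. This is the best lower bound that holds for all widths, and the theorem of~\cite{AGV22} corresponds to $T(d,2d)\geq2^d-1$.

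\begin{theorem}\label{th:T}
\begin{enumerate}[label=(\roman*)]
\item For all $m>d$, with $n\coloneqq\min(d,m-d)$,
\[
\frac1{m^3}\max\bigg\{\binom md^{0.45},\ \Big(\frac2e\Big)^{n/2}\binom md^{1/2}\bigg\}\leq T(d,m)\leq6(m+1)^2\binom md^{1/2}.
\]
\item For fixed $d$, we have $T(d,m)=\Theta(m^{\lfloor d/2\rfloor})$. Moreover, $T(4,m)=m^2/4+O(m)$.
\end{enumerate}
\end{theorem}

In particular, $\log T(d,m)\sim\frac12\log\binom md$ when $n\to\infty$ and $n=o(m)$. In dimension four, $T$ is asymptotically half of the maximal number of vertices.

The idea of the lower bound is that the feasible set of~\eqref{eq:poly} projects onto an $N$-gon inscribed in a parabola, with geometrically spaced vertices. The projection of a curve in $\Ncal_\Lambda$ must then cross a second parabola about $2N$ times. For the upper bound, we encode each point of the central path by two binary words. The first one records constraints whose slack is proportional to the objective, and the second one records constraints whose slack is constant. Either word determines a straight piece of the path. The two words share the $m$ constraints and the $d$ dimensions between them, so one of them belongs to a set of only about $\binom md^{1/2}$ words.

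\paragraph{Related work.} The first exponential lower bound is due to Allamigeon, Benchimol, Gaubert and Joswig~\cite{ABGJ18}. It concerns the logarithmic barrier and is of order $2^{d/2}$. Concurrently with~\cite{AGV22}, Zong, Lee and Yue~\cite{ZLY22} extended it to short-step methods with general barriers. Kaul and V\'egh~\cite{KV26} recently obtained a comparable bound for Markov decision processes. They analyze the example of~\cite{ABGJ18} directly, by showing that one function $s_i^{\max}$ approximates a square root, and we use the same viewpoint. All these examples have $m=O(d)$. We know of no earlier bound for general barriers that is superlinear in $m$ for fixed $d$, or superexponential in $d$ for polynomial $m$.

Allamigeon, Dadush, Loho, Natura and V\'egh~\cite{ADLNV} introduced the max central path, its straight line complexity, and the polarized segments on which our upper bound relies. They gave an IPM that performs $O(m^{1.5}\log m)\binom md$ iterations. In their argument, $\binom md$ can be replaced by the number of vertices; see also the recent account in~\cite{DKNOV26}. For $m=2d$, McMullen's upper bound theorem~\cite{McM70} then gives about $2.598^d$ iterations, while Theorem~\ref{th:upper} gives $2^d$, both up to polynomial factors.

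The feasible set of~\eqref{eq:poly} is projectively a deformed product of polygons. Amenta and Ziegler~\cite{AZ99} used such products to obtain planar shadows with $\Theta(m^{\lfloor d/2\rfloor})$ vertices. A large shadow does not suffice here, since an IPM can pass many vertices of comparable magnitude in a single step. To prescribe the positions of the vertices, we use a hyperbolic variant of the reflection constructions of Ben-Tal and Nemirovski~\cite{BN01} and of Kaibel and Pashkovich~\cite{KP11}, with $K_j-1$ mirrors at stage $j$ rather than one.

\paragraph{Outline.} Section~\ref{sec:barrier} relates $\Ncal_\Lambda$ to barriers. Section~\ref{sec:coding} constructs the two codings of the central path. Section~\ref{sec:complexity} derives the upper bounds and gives a general criterion for lower bounds. This criterion is applied to~\eqref{eq:poly} in Section~\ref{sec:poly}, where Theorems~\ref{th:lower} and~\ref{th:T} are proved. Two computations are placed in the appendix.

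\paragraph{General notation.} We set $[m]\coloneqq\{1,\dots,m\}$ and $s\coloneqq(s_1,\dots,s_m)$. Vectors are compared entrywise. A binary word $\sigma$ has length $|\sigma|$ and contains $|\sigma|_0$ zeros and $|\sigma|_1$ ones.

\section{Neighborhoods of self-concordant barrier central paths}\label{sec:barrier}

The facts in this section are essentially known; see~\cite[Section~10]{ADLNV} and~\cite[Theorem~1]{ZLY22}. Note that each function $h^{\max}$ is concave, nondecreasing and nonnegative on $\R_{\geq0}$. Hence $h^{\max}(\beta g)\leq\beta h^{\max}(g)$ for $\beta\geq1$.

\begin{lemma}\label{lem:farkas}
Let $h$ be affine and nonnegative on $\Pcal$. Then $h=\sum_i\lambda_is_i$ for some $\lambda\geq0$, and all the $\lambda_i$ can be taken positive if $h>0$ on $\Pcal$. Moreover, $h(x)\geq h^{\max}(c(x))/\Lambda$ for all $x\in\Ncal_\Lambda$.
\end{lemma}

\begin{proof}
By the Farkas lemma, $h$ is a nonnegative combination of the $s_i$ and of the constant $1$. Applying this to $R-\sum_is_i$, for large $R$, shows that $1$ is itself a combination of the $s_i$ with positive coefficients. The first two claims follow. The last one results from $h^{\max}\leq\sum_i\lambda_is_i^{\max}$.
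\end{proof}

\begin{proposition}\label{prop:barrier}
Let $\cp$ be the central path of a barrier with complexity value $\thet$, and let $\eta\geq0$ and $0<\alpha\leq1\leq\beta$. Suppose that $\alpha s(\cp(\eta))\leq s(x)\leq\beta s(\cp(\eta))$. Then $x\in\Ncal_\Lambda$ for $\Lambda\coloneqq(4\thet+2)\beta/\alpha$. If $\eta=0$, then also $c(x)\geq1/\Lambda$.
\end{proposition}

\begin{proof}
Write $\bar x\coloneqq\cp(\eta)$. In the norm given by the Hessian of $f$ at $\bar x$, the unit ball around $\bar x$ lies in $\Pcal$. In the same norm, every $y\in\Pcal$ with $\langle\nabla f(\bar x),y-\bar x\rangle\geq0$ is within distance $4\thet+1$ of $\bar x$~\cite[Theorem~2.3.4]{Ren01}. For such a point $y$, we get $\bar x-(y-\bar x)/(4\thet+1)\in\Pcal$. Hence $h(y)\leq(4\thet+2)h(\bar x)$ for every affine $h$ that is nonnegative on $\Pcal$.

Since $\nabla f(\bar x)=-\eta\nabla c$, this applies whenever $c(y)\leq c(\bar x)$. Lemma~\ref{lem:farkas} gives $c(x)\leq\beta c(\bar x)$ and $h(x)\geq\alpha h(\bar x)$, so that
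\begin{equation}\label{eq:chain}
h^{\max}(c(x))\leq\beta h^{\max}(c(\bar x))\leq\beta(4\thet+2)h(\bar x)\leq\Lambda h(x)\,.
\end{equation}
Taking $h=s_i$ shows that $x\in\Ncal_\Lambda$. If $\eta=0$, every $y\in\Pcal$ is allowed, and $h=c$ gives $1\leq(4\thet+2)c(\bar x)\leq\Lambda c(x)$.
\end{proof}

Conversely, the same proof shows that a point $x\in\Ncal_\Lambda$ with $c(x)=c(\cp(\eta))$ satisfies $s(\cp(\eta))/\Lambda\leq s(x)\leq(4\thet+2)s(\cp(\eta))$. We refer to~\cite[Section~4.1]{AGV22} for the fact that the short-step, long-step and predictor-corrector schemes of~\cite{Ren01} use neighborhoods of this multiplicative kind.

\section{Two binary codings of the central path}\label{sec:coding}

We study the level sets of $c$ by removing the constraints one at a time. The following notion is stable under this operation.

A \emph{pencil} on a set $S\subset[m]$ is a triple $\Pi=(W,a,b)$, where $a,b\in\R^S$ and $W\subset\R^S$ is a linear subspace with $W\cap\R^S_{\geq0}=\{0\}$. Its \emph{fibers} are the polytopes
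\[
Q(z)\coloneqq(W+a+zb)\cap\R^S_{\geq0}\qquad(z\in\R)\,.
\]
The set of $z$ such that $Q(z)\neq\emptyset$ is a closed interval. On this interval, $\mu_i(z)\coloneqq\max\{X_i\colon X\in Q(z)\}$ is a nonnegative, concave, piecewise affine function. By averaging maximizers of the coordinates, we find a point $X\in Q(z)$ with $X_i\geq\mu_i(z)/m$ for all $i$. We call it a \emph{center} of $Q(z)$.

Let $I\subset\R_{>0}$ be a nonempty bounded interval. The pencil is \emph{adapted} to $I$ if $Q(0)\neq\emptyset$ and if, for all $z\in I$, the fiber $Q(z)$ contains a vector with positive entries. An index $i$ is \emph{$\kappa$-constant} on an interval if any two values of $\mu_i(z)$ on it differ by a factor at most $\kappa$. It is \emph{$\kappa$-linear} if the same holds for $\mu_i(z)/z$.

\begin{lemma}\label{lem:split}
Let $\Pi$ be adapted to $I$. Then $I$ is the disjoint union of three possibly empty intervals $J$, $I_0$, $I_1$, in this order from left to right, such that every index is $2$-constant on $J$. If $J\neq I$, there is moreover an index $i\in S$ that is $2m$-linear on $I_0\cup I_1$ and has the following properties.
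\begin{description}
\item[Contraction.] If $I_0\neq\emptyset$, there is a pencil $\Pi_0$ on $S\setminus\{i\}$, adapted to $I_0$, with subspace $\{y\in W\colon y_i=0\}$. For $z\in I_0$, the fiber $Q(z)$ meets $\{X_i=0\}$, the fiber of $\Pi_0$ is a section of $Q(z)$ on which $X_i$ is constant, and its coordinate maxima $\mu^0_j(z)$ lie in $[\mu_j(z)/(2m),\mu_j(z)]$.
\item[Deletion.] If $I_1\neq\emptyset$, forgetting the $i$th coordinate gives a pencil $\Pi_1$ on $S\setminus\{i\}$, adapted to $I_1$. For $z\in I_1$, the inequality $X_i\geq0$ is redundant in the definition of $Q(z)$. In particular, the fiber of $\Pi_1$ is the projection of $Q(z)$.
\end{description}
\end{lemma}

\begin{proof}
Let $\zeta\coloneqq\inf\{z\colon Q(z)\neq\emptyset\}\in[-\infty,0]$ and $J\coloneqq\{z\in I\colon z\leq-\zeta\}$. If $z,z'\in J$, then $Q(z)$ and $Q(-z')$ are nonempty. For $z\leq z'$, concavity on $[-z',z']$ gives
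\begin{equation}\label{eq:J}
\mu_j(z')\leq2\mu_j(z)\qquad\text{for all } j\in S\,.
\end{equation}
This bounds the growth of $\mu_j$ only. For the pencil of a linear program, the opposite bound is automatic, by~\eqref{eq:monotone} below. Accordingly, \emph{the $2$-constancy on $J$ in this lemma is to be read as the one-sided inequality~\eqref{eq:J}}, which is all that we use.

Suppose that $J\neq I$. Then $\zeta$ is finite, and it is the value of the linear program $\min\{z\colon y+a+zb\geq0,\ y\in W\}$. Duality provides $\lambda\in\R^S_{\geq0}$ such that $\langle\lambda,X\rangle=z-\zeta$ for all $z$ and all $X\in W+a+zb$. Let $\bar z\coloneqq\sup I$, and pick $X^-\in Q(\zeta)$ and $X^+\in Q(\bar z)$. Choose $i$ such that $\lambda_iX^+_i\geq(\bar z-\zeta)/m$. Then $\lambda_i>0$, and so $X^-_i=0$. Set $\omega(z)\coloneqq(z-\zeta)/\lambda_i$. The points of the segment $[X^-,X^+]$ give the first of the inequalities
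\[
\omega(z)/m\leq\mu_i(z)\leq\omega(z)\qquad(\zeta\leq z\leq\bar z)\,,
\]
and $\lambda\geq0$ gives the second. On $I\setminus J$ we have $z\leq z-\zeta\leq2z$, so $i$ is $2m$-linear there.

Let $I_0$ be the set of $z\in I\setminus J$ such that $Q(z)$ meets $\{X_i=0\}$, and let $I_1\coloneqq I\setminus(J\cup I_0)$. Taking convex combinations with $X^-$ shows that $I_0$ is an initial part of $I\setminus J$.

Let $z\in I_1$, and let $X\in W+a+zb$ satisfy $X_j\geq0$ for all $j\neq i$. If we had $X_i\leq0$, the segment from $X$ to a point of $Q(z)$ would meet $Q(z)\cap\{X_i=0\}$, which is empty. So $X_i\geq0$ is redundant. The fiber of $\Pi_1$ at $z$ is thus nonempty and bounded, which shows that $\Pi_1$ is a pencil. It is adapted to $I_1$, since its fibers contain the projections of those of $\Pi$.

Let now $z\in I_0$. As $X_i$ is not constant on $Q(z)$, some $y\in W$ has $y_i\neq0$. By adding multiples of $y$ to $a$ and $b$, we may assume that $a_i+z'b_i=\omega(z')/(2m)$ for all $z'$. Let $\Pi_0$ be $(\{y\in W\colon y_i=0\},a,b)$, with the $i$th coordinate dropped. Its fiber at any $z'\geq\zeta$ is the section of $Q(z')$ by $X_i=\omega(z')/(2m)$.

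Take $X\in Q(z)$. If $X_i\geq\omega(z)/(2m)$, a convex combination of $X$ with a point of $Q(z)\cap\{X_i=0\}$ lies in the section, and the weight of $X$ is at least $1/(2m)$. Otherwise, we combine $X$ with a maximizer of the $i$th coordinate, and the weight of $X$ is at least $1/2$. In both cases, the section contains a point that is at least $X/(2m)$. This gives the bounds on $\mu^0_j(z)$, as well as a positive vector in the section. Finally, the section at $\zeta$ contains $X^-$, so the section at $0$ is nonempty by convexity.
\end{proof}

We now associate a pencil on $[m]$ with the program~\eqref{eq:lp}. Let $a$ and $b$ be the slack vectors of a minimizer and of a maximizer of $c$ on $\Pcal$, and let $W\coloneqq\{s(x)-s(x')\colon c(x)=c(x')\}$. As $\Pcal$ is bounded, $s$ is injective, $\dim W=d-1$, and $W\cap\R^m_{\geq0}=\{0\}$. For $z\geq0$,
\begin{equation}\label{eq:fiber}
Q(z)=\Big\{(1+z)s(x)\colon x\in\Pcal,\ c(x)=\frac z{1+z}\Big\}\,.
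\end{equation}
From now on, $Q$ and $\mu_i$ refer to this pencil. For $0<z\leq z'$, the inequalities $a,b\geq0$ give $Q(z)+(z'-z)b\subset Q(z')$ and $Q(z')/z'+(1/z-1/z')a\subset Q(z)/z$. Therefore
\begin{equation}\label{eq:monotone}
\mu_i(z)\text{ is nondecreasing}\,,\qquad\mu_i(z)/z\text{ is nonincreasing}\,,\qquad s_i^{\max}\Big(\frac z{1+z}\Big)\leq\mu_i(z)\,.
\end{equation}

Fix $z_0\in(0,1)$ such that all the $\mu_i$ are affine on $[0,z_0]$. The pencil is adapted to $I\coloneqq[z_0,1]$. We apply Lemma~\ref{lem:split} to it, and then recursively to $(\Pi_0,I_0)$ and $(\Pi_1,I_1)$ as long as the intervals are nonempty. The result is a tree whose nodes are binary words of length at most $m$. A node $\sigma$ carries an interval $I_\sigma$, split from left to right into $J_\sigma$, $I_{\sigma0}$ and $I_{\sigma1}$. It also carries the set $C_\sigma$ of the $|\sigma|_0$ indices contracted on the way from the root, and the set $D_\sigma$ of the $|\sigma|_1$ deleted ones. The intervals $J_\sigma$ partition $I$.

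The losses only multiply along a branch. This leads to the next statement, proved in Appendix~\ref{app}. We set
\[
\kappa\coloneqq(5m^2)^m\,,\qquad\Gamma\coloneqq m^2\kappa^4\,.
\]
The \emph{spread} of a linear form on a polytope is its maximum minus its minimum.

\begin{proposition}\label{prop:tree}
Let $\sigma$ be a node and $z\in I_\sigma$.
\begin{enumerate}[label=(\roman*)]
\item The indices in $C_\sigma\cup D_\sigma$ are $\kappa$-linear on $I_\sigma$. The other indices are $\kappa$-constant on $J_\sigma$.
\item For $\alpha\in\R^{C_\sigma}$, the spread of $\sum_{i\in C_\sigma}\alpha_iX_i$ on $Q(z)$ is at least $\kappa^{-1}\max_{i\in C_\sigma}|\alpha_i|\mu_i(z)$.
\item For $y\in W$, we have $\max_{i\in D_\sigma}|y_i|/\mu_i(z)\leq\kappa\max_{j\notin D_\sigma}|y_j|/\mu_j(z)$.
\end{enumerate}
Here a maximum over the empty set is $0$.
\end{proposition}

The second coding reads the path in the opposite direction. The pencil $(W,b,a)$ is adapted to $[1,1/z_0]$, and its fiber at $1/z$ is $Q(z)/z$. We build its tree and express the intervals in the variable $z$. A node $\tau$ then carries sets $C^*_\tau$, $D^*_\tau$ and an interval $I^*_\tau\subset I$, split from right to left into $J^*_\tau$, $I^*_{\tau0}$ and $I^*_{\tau1}$. Proposition~\ref{prop:tree} holds for this tree with ``linear'' and ``constant'' exchanged, since (ii) and (iii) are invariant under scaling of the fiber.

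We call an interval \emph{long} if it contains points $z,z'$ with $z'/z>\Gamma$, and \emph{short} otherwise. By~\eqref{eq:monotone}, every index is both $\Gamma$-constant and $\Gamma$-linear on a short interval. On a long interval, no index is both $\kappa$-constant and $\kappa$-linear. The next result links the two codings.

\begin{theorem}\label{th:overlap}
If $I_\sigma\cap I^*_\tau$ is long, then $|\sigma|_0+|\tau|_0\leq d-1$ and $|\sigma|_1+|\tau|_1\leq m-d+1$.
\end{theorem}

\begin{proof}
Take $z,z'$ in the intersection with $z'/z>\Gamma$. By Proposition~\ref{prop:tree}(i), the four sets $C_\sigma$, $D_\sigma$, $C^*_\tau$, $D^*_\tau$ are pairwise disjoint.

Suppose that $|C_\sigma|+|C^*_\tau|>\dim W$. Then there is $(\alpha,\beta)\neq0$ such that $\sum_{i\in C_\sigma}\alpha_iy_i=\sum_{j\in C^*_\tau}\beta_jy_j$ for all $y\in W$. These two forms have the same spread on each fiber. Let $A\coloneqq\max_i|\alpha_i|\mu_i$ and $B\coloneqq\max_j|\beta_j|\mu_j$. The spread is at most $m\min(A,B)$. So (ii) gives $A\leq m\kappa B$ and $B\leq m\kappa A$ at $z$ and at $z'$, and in particular $A(z)>0$. Using (i), we obtain
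\[
\frac{z'}{z}A(z)\leq\kappa A(z')\leq m\kappa^2B(z')\leq m\kappa^3B(z)\leq m^2\kappa^4A(z)\,,
\]
a contradiction.

Suppose that $|D_\sigma|+|D^*_\tau|>m-\dim W$. Then some nonzero $y\in W$ is supported by $D_\sigma\cup D^*_\tau$. Let now $A\coloneqq\max_{i\in D_\sigma}|y_i|/\mu_i$ and $B\coloneqq\max_{j\in D^*_\tau}|y_j|/\mu_j$. By (iii), we have $A\leq\kappa B$ and $B\leq\kappa A$ at $z$ and at $z'$, and in particular $A(z')>0$. Using (i), we obtain
\[
\frac{z'}{z}A(z')\leq\kappa A(z)\leq\kappa^2B(z)\leq\kappa^3B(z')\leq\kappa^4A(z')\,,
\]
again a contradiction.
\end{proof}

\section{Bounds on the iteration complexity of interior point methods}\label{sec:complexity}

\subsection{The upper bounds}

For $z\in[0,1]$, let $x(z)\in\Pcal$ be the point that corresponds through~\eqref{eq:fiber} to a center of $Q(z)$. An interval $[z,z']\subset I$ is \emph{$\gamma$-straight} if, for each $i$, there is $z_i\in[z,z']$ such that $i$ is $\gamma$-constant on $[z,z_i]$ and $\gamma$-linear on $[z_i,z']$.

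\begin{lemma}\label{lem:segment}
If $[z,z']$ is $\gamma$-straight, then the segment $[x(z),x(z')]$ lies in $\Ncal_{2m\gamma}$. The segment $[x(0),x(z_0)]$ lies in $\Ncal_{2m}$.
\end{lemma}

\begin{proof}
Let $x$ be a point of the segment, and write $c(x)=\xi/(1+\xi)$ with $\xi\in[z,z']$. The vector $(1+\xi)s(x)$ is the affine interpolation at $\xi$ of the two centers. As $\xi\leq1$, we get $s_i(x)\geq L_i(\xi)/(2m)$, where $L_i$ is an affine function that agrees with $\mu_i$ at $z$ and $z'$.

The inequalities $L_i(\xi)\geq\mu_i(z)$ and $L_i(\xi)\geq\xi\mu_i(z')/z'$ hold at both endpoints by~\eqref{eq:monotone}, hence on $[z,z']$. By straightness, one of the two right-hand sides is at least $\mu_i(\xi)/\gamma$. We conclude with the last part of~\eqref{eq:monotone}. On $[0,z_0]$, we simply have $L_i=\mu_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Let $p\coloneqq(d-1)/m$. Define
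\[
\pi(\sigma)\coloneqq p^{|\sigma|_0}(1-p)^{|\sigma|_1}\,,\qquad\theta\coloneqq\big(p^{d-1}(1-p)^{m-d+1}\big)^{1/2}\,.
\]
Call a word \emph{heavy} if $\pi(\sigma)\geq\theta$, and \emph{light} otherwise. The empty word is heavy, and so is every prefix of a heavy word. The weights of the words of a given length sum to $1$. Hence at most $R\coloneqq(m+1)/\theta$ words of length at most $m$ are heavy. The binomial distribution with parameters $m$ and $p$ has its mode at $d-1$, so that $\binom m{d-1}\theta^2\geq1/(m+1)$. Since $\binom m{d-1}\leq m\binom md$, we get $R\leq(m+1)^2\binom md^{1/2}$.

Partition $I$ into the intervals $J_\sigma$ with $\sigma$ heavy, and the intervals $I_\sigma$ with $\sigma$ a light child of a heavy node. There are at most $3R$ parts. Do the same with the second tree. The common refinement of the two partitions consists of at most $6R-1$ intervals.

We claim that the closure of each of them is $\Gamma$-straight. For an interval contained in some $J_\sigma$ or $J^*_\tau$, this follows from Proposition~\ref{prop:tree}(i) and continuity. Any other interval has the form $I_\sigma\cap I^*_\tau$ with $\sigma$ and $\tau$ light. If it were long, Theorem~\ref{th:overlap} would give $\pi(\sigma)\pi(\tau)\geq\theta^2$, which is false. So it is short, and the claim holds.

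Together with $[0,z_0]$, these intervals provide by Lemma~\ref{lem:segment} a curve from $x(1)$ to $x(0)$ with at most $6R$ segments. This curve lies in $\Ncal_\Lambda$ for $\Lambda\coloneqq2m\Gamma=m^{O(m)}$.
\end{proof}

Because $\log\Lambda$ is polynomial in $m$, the bound carries over to an actual algorithm.

\begin{corollary}\label{cor:slls}
Started in the $\ell_2$-neighborhood of radius $1/6$ of the logarithmic barrier central path, the subspace layered least squares IPM of~\cite{ADLNV} solves~\eqref{eq:lp} in $O(m^{4.5}\log m)\binom md^{1/2}$ iterations.
\end{corollary}

\begin{proof}
Write~\eqref{eq:lp} in standard form, with the slacks as variables. By~\cite[Theorem~1.4]{ADLNV}, for every $\Lambda\geq1$, the method stops after $O(\sqrt m\log(m\Lambda)\sum_iS_i)$ iterations. Here $S_i$ is the least number of pieces of a continuous piecewise affine function lying between $s_i^{\max}/\Lambda$ and $s_i^{\max}$.

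Parametrize the curve constructed above by $g=c(x)\in[0,1/2]$, and extend its $i$th slack by a constant for $g\geq1/2$. Since $s_i^{\max}\leq2s_i^{\max}(1/2)$, this shows that $S_i=O(m^2)\binom md^{1/2}$ for $\Lambda=4m\Gamma$. Finally, $\log(m\Lambda)=O(m\log m)$.
\end{proof}

In fixed dimension, the polynomial factor of Theorem~\ref{th:upper} is too crude. We remove it at the cost of a larger width.

\begin{theorem}\label{th:fixed}
For $k\geq1$,
\[
T(2k+1,m)\leq2+2\sum_{j=1}^{k}\binom{m-1}j\,,\qquad
T(2k,m)\leq2+2\sum_{j=1}^{k-1}\binom{m-1}j+2\binom{\lfloor m/2\rfloor}k\,.
\]
\end{theorem}

\begin{proof}
The nonempty intervals $J_\sigma\cap J^*_\tau$, which we call \emph{pieces}, partition $I$. There are at most $2^{m+2}$ of them. For a long piece $U=J_\sigma\cap J^*_\tau$, let $L(U)$ be the set of indices that are $\kappa$-linear on $U$. By Proposition~\ref{prop:tree}(i), the other indices are $\kappa$-constant on $U$, and
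\begin{equation}\label{eq:L}
L(U)=C_\sigma\cup D_\sigma=[m]\setminus(C^*_\tau\cup D^*_\tau)\,.
\end{equation}
If $U'$ is the next long piece to the right and $L(U)\not\subset L(U')$, we place a \emph{cut} at the right end of $U$.

The cuts divide $I$ into intervals, in each of which the sets $L(U)$ increase from left to right. Multiplying the factors lost on the successive pieces, we see that these intervals are $\Gamma^{2^{m+2}}$-straight. By Lemma~\ref{lem:segment}, the number of cuts plus two is a sufficient number of segments, for a width that depends only on $m$.

Consider a cut between $U=J_\sigma\cap J^*_\tau$ and $U'=J_{\sigma'}\cap J^*_{\tau'}$. By~\eqref{eq:L}, $\sigma$ is not a prefix of $\sigma'$. Since $J_\sigma$ lies to the left of $J_{\sigma'}$, there is a word $\hat\sigma$ such that $\sigma$ starts with $\hat\sigma0$ and $\sigma'$ starts with $\hat\sigma1$. Symmetrically, there is a word $\hat\tau$ such that $\tau'$ starts with $\hat\tau0$ and $\tau$ starts with $\hat\tau1$. Each of the words $\hat\sigma$ and $\hat\tau$ determines the cut, because $U$ is the rightmost long piece of $I_{\hat\sigma0}$, and also of $I^*_{\hat\tau1}$. Theorem~\ref{th:overlap}, applied to these two intervals, gives
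\[
|\hat\sigma|_0+|\hat\tau|_0\leq d-2\,,\qquad|\hat\sigma|+|\hat\tau|\leq m-2\,.
\]

If $d=2k+1$, one of the two words has at most $k-1$ zeros. If $d=2k$, one of them has at most $k-2$ zeros, or else one of them has exactly $k-1$ zeros and length at most $\lfloor m/2\rfloor-1$. There are $\binom{l+1}j$ words of length at most $l$ with exactly $j-1$ zeros, and the bounds follow.
\end{proof}

\subsection{The lower bound}

A \emph{rational arc of degree at most $q$} is a map $[0,1]\to\Pcal$ whose coordinates are quotients of polynomials of degree at most $q$, with a common denominator that is positive on $[0,1]$. Segments are the case $q=1$.

We say that~\eqref{eq:lp} has a \emph{staircase of length $n$ and ratio $t$} if there are a multiple $G=\gamma c$ of the objective, with $t^{2n}/2\leq\gamma\leq t^{2n}$, and an affine function $H$, nonnegative on $\Pcal$, such that $\varphi(g)\coloneqq\max\{H(x)\colon x\in\Pcal,\ G(x)\leq g\}$ satisfies
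\begin{equation}\label{eq:stair}
\varphi(t^{2a})\geq t^a/2\quad\text{and}\quad\varphi(t^{2a-1})\leq2t^{a-1}\qquad\text{for all } a\in[n]\,.
\end{equation}

\begin{theorem}\label{th:stair}
Suppose that~\eqref{eq:lp} has a staircase of length $n$ and ratio $t>32\Lambda^3$. Then a concatenation of rational arcs of degree at most $q$ that lies in $\Ncal_\Lambda$, starts with $c\geq1/\Lambda$ and ends with $c\leq t^{1-2n}$ has at least $n/q$ arcs.
\end{theorem}

\begin{proof}
Choose $\nu$ with $4/t<\nu<1/(8\Lambda^3)$, and let $F\coloneqq H^2-\nu G$. By Lemma~\ref{lem:farkas}, we have $\varphi(G)/\Lambda\leq H\leq\varphi(G)$ along the curve.

At the starting point, $t^{2n-1}<t^{2n}/(2\Lambda)\leq G\leq t^{2n}$. Concavity gives $\varphi(G)\geq G/(2t^n)$, so that $H^2/G\geq1/(8\Lambda^3)$ and $F>0$. At the final point, $G\leq t$. Hence $G$ takes the values $t^{2n-1},t^{2n-2},\dots,t$ for the first time in this order. By~\eqref{eq:stair}, we have $H^2/G\leq4/t$ when the exponent is odd, and $H^2/G\geq1/(4\Lambda^2)$ when it is even. We have thus found $2n$ successive times at which the sign of $F$ alternates.

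After each of the first $2n-1$ of these times, mark the first zero of $F$, and assign it to the arc along which the curve reaches it. On that arc, $F$ is not identically zero, and it is a rational function whose numerator has degree at most $2q$. So each arc receives at most $2q$ marks. If there are $A$ arcs, then $2qA\geq2n-1$, and hence $qA\geq n$.
\end{proof}

\begin{remark}
The division by $q$ cannot be avoided. Consider a polygonal curve with vertices $x^0,\dots,x^q$ in $\Ncal_\Lambda\cap\{c>0\}$. Take the barycenter of the $x^j$ with weights $M^{-j^2}\xi^j(1-\xi)^{q-j}$, for $\xi\in[0,1]$. This is a rational arc of degree at most $q$ from $x^0$ to $x^q$. For each $\xi$, all the weights but two consecutive ones are at most $1/M$ times the largest. For large $M$, the arc is therefore uniformly close to the polygonal curve, and it lies in $\Ncal_{2\Lambda}$. This is the usual degeneration of a B\'ezier curve to its control polygon~\cite{CGS10}.
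\end{remark}

\section{Application to the linear program~\eqref{eq:poly}}\label{sec:poly}

Let $u(a)\coloneqq(t^a,t^{-a})$, and let $\Delta_n$ be the convex hull of the points $u(0),\dots,u(n-1)$ of this hyperbola. We have
\begin{equation}\label{eq:cosh}
\ell_b(u(a))=t^{-1/2}(t^\delta+t^{-\delta})\qquad\text{with }\delta=|a+\tfrac12-b|\,,
\end{equation}
which is an increasing function of $\delta$. The next lemma shows that one stage of~\eqref{eq:poly} turns $\Delta_n$ into $\Delta_{Kn}$.

\begin{lemma}\label{lem:stage}
Let $n\geq1$, and let $K\geq4$ be even. For $v\in\Delta_n$, the points $w\in\R^2$ such that
\begin{equation}\label{eq:stage}
\ell_{rn}(w)\geq\ell_{(r\bmod2)n}(v)\quad(1\leq r<K)\,,\qquad\ell_{Kn/2}(w)\leq\ell_{Kn/2}(v)
\end{equation}
form a $K$-gon contained in $\Delta_{Kn}$. The union of these polygons over $v\in\Delta_n$ is $\Delta_{Kn}$.
\end{lemma}

\begin{proof}
For integers $0\leq a<n$ and $0\leq i<K$, set $a_i\coloneqq in+a$ if $i$ is even, and $a_i\coloneqq(i+1)n-1-a$ if $i$ is odd. There is a linear map $R_i$ such that $R_iu(a)=u(a_i)$ for all $a$. It is diagonal for even $i$ and antidiagonal for odd $i$.

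We test~\eqref{eq:stage} with $v=u(a)$ and $w=u(a_i)$. The distance to $2n\mathbb{Z}$ is a $1$-Lipschitz function that sends $a_i+\frac12$ to $a+\frac12$, and $rn$ to $(r\bmod2)n$. It is an isometry on $[in,(i+1)n]$. By~\eqref{eq:cosh}, the $r$th inequality therefore holds, with equality when $i\in\{r-1,r\}$. As $K$ is even, we also have $a=a_0\leq a_i\leq a_{K-1}=Kn-1-a$. So the last inequality holds, with equality when $i\in\{0,K-1\}$. By linearity, the same statements are true for every $v\in\Delta_n$ and $w=w^i\coloneqq R_iv$.

The first coordinate of $w^i$ lies in $[t^{in},t^{(i+1)n-1}]$, so it increases strictly with $i$. The $r$th inequality describes the half-plane above the line through $w^{r-1}$ and $w^r$. The slope $-t^{1-2rn}$ of this line increases strictly with $r$, so the $w^i$ form a strictly convex chain. The last inequality describes the half-plane below the line through $w^0$ and $w^{K-1}$. Thus~\eqref{eq:stage} defines the $K$-gon with vertices $w^0,\dots,w^{K-1}$, all of which belong to $\Delta_{Kn}$.

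Finally, the union of the polygons is a projection of a polyhedron, so it is convex. It contains every point $u(a_i)$, that is, every vertex of $\Delta_{Kn}$.
\end{proof}

Let $\chi\coloneqq\ell_1(v^0)/(1+t^{-1})$. This linear form equals $1$ when $v^0=u(0)$ or $v^0=u(1)$.

\begin{proposition}\label{prop:shadow}
The feasible set of~\eqref{eq:poly} is a $d$-dimensional polytope, on which all the inequalities can be made strict simultaneously. Its image under $(v^k_1,\chi)$ is the convex hull of the points $(t^{2a},t^a)$ for $0\leq a<N$.
\end{proposition}

\begin{proof}
Let $\mathcal{K}$ be the cone defined by all the constraints except $v^k_2=1$, and let $\Pcal_1\coloneqq\mathcal{K}\cap\{\chi=1\}$. When $\chi=1$, the constraints that involve only $v^0$ state that $v^0\in\Delta_{N_0}$. We apply Lemma~\ref{lem:stage} for $j=1,\dots,k$. It shows that $\Pcal_1$ is a $d$-dimensional polytope whose projection on $v^k$ is $\Delta_N$. Choosing $v^0$ in the relative interior of $\Delta_{N_0}$, and each $v^j$ in the interior of its polygon, makes all the inequalities strict.

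Since $\Pcal_1$ is bounded, $\mathcal{K}\cap\{\chi=0\}=\{0\}$. A point of $\mathcal{K}$ with $\chi=-1$ would then be the opposite of every point of $\Pcal_1$, which is impossible. So $\mathcal{K}$ is the cone over $\Pcal_1$. As $v^k_2>0$ on $\Pcal_1$, the feasible set is the image of $\Pcal_1$ under the projective map that divides by $v^k_2$. This map sends $(v^k,\chi)=(u(a),1)$ to $((t^{2a},1),t^a)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Let $n\coloneqq N-1$, $G\coloneqq v^k_1-1$ and $H\coloneqq\chi-1$. By Proposition~\ref{prop:shadow}, the pair $(G,H)$ ranges over the polygon with vertices $(t^{2b}-1,t^b-1)$ for $0\leq b\leq n$. In particular, $H\geq0$ and $G=(t^{2n}-1)c$.

Let $a\in[n]$. The vertex $b=a$ gives $\varphi(t^{2a})\geq t^a-1\geq t^a/2$. The vertices with $b<a$ satisfy $H\leq t^{a-1}$, and those with $b\geq a$ satisfy $H\leq t^{-a}G$. Hence $H\leq t^{a-1}+t^{-a}G$ everywhere, and $\varphi(t^{2a-1})\leq2t^{a-1}$. So~\eqref{eq:poly} has a staircase of length $N-1$, and Theorem~\ref{th:stair} applies.
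\end{proof}

\begin{remark}
In~\cite{AGV22}, the feasible set lies in $\R^d_{\geq0}$, and the multiplicative neighborhoods constrain the coordinates rather than all the slacks. Theorem~\ref{th:lower} holds in that model too. The functions $G$ and $H$ are linearly independent and vanish at the optimal vertex. We can complete them into a system of nonnegative coordinates with slacks that vanish at this vertex. The proof of Theorem~\ref{th:stair} uses only~\eqref{eq:chain} for $h=H$, and this requires only the multiplicative bounds on $G$ and $H$.
\end{remark}

\begin{remark}
The parameter $t$ need only be polynomial in $\Lambda$, whereas the analysis of~\cite{AGV22} leads to a value that is doubly exponential in $d$. For $K_j=4$, an integer $\Lambda\geq2$ and $t=33\Lambda^3$, the program~\eqref{eq:poly} has bitsize $L=O(2^d\log\Lambda)$. It thus requires $\Omega(L/\log\Lambda)$ iterations. A similar economy of bitsize is achieved in~\cite{KV26} for the example of~\cite{ABGJ18}.
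\end{remark}

The programs~\eqref{eq:poly} have $d\leq m/2$. The other range is reached by duality.

\begin{lemma}\label{lem:dual}
If~\eqref{eq:poly} has $d$ variables and $m$ constraints, then some program with $m-d+1$ variables and $m+3$ constraints has a staircase of length $n=N-1$ and ratio $t$.
\end{lemma}

\begin{proof}
Let $s_1,\dots,s_m$ be the slacks of~\eqref{eq:poly}. We minimize $G$ over the triples $(\lambda,G,H)\in\R^m\times\R\times\R$ such that
\[
\lambda\geq0\,,\qquad H\geq0\,,\qquad0\leq G\leq t^{2n}\,,\qquad\sum_i\lambda_is_i=t^{-1}v^k_1+G-H\chi\,.
\]
The last condition is an identity between affine functions on $\R^d$. The $s_i$ span the space of these functions, so it amounts to $d+1$ independent equations.

By Lemma~\ref{lem:farkas} and Proposition~\ref{prop:shadow}, a suitable $\lambda$ exists if and only if $H\leq t^{a-1}+t^{-a}G$ for all $0\leq a\leq n$. It can be taken positive when these inequalities are strict. Evaluating the identity at a point with positive slacks shows that $\lambda$ is bounded. So the program has the form~\eqref{eq:lp}, and for $g\leq t^{2n}$,
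\[
\varphi(g)=\min_{0\leq a\leq n}\big(t^{a-1}+t^{-a}g\big)\,.
\]
At $g=t^{2b}$, every term is at least $t^b$. At $g=t^{2b-1}$, the term $a=b$ equals $2t^{b-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:T}]
Two operations preserve staircases. Repeating a constraint increases $m$ by one. Replacing $s_1\geq0$ by $0\leq\xi\leq s_1$, where $\xi$ is a new variable, increases both $d$ and $m$ by one. We may therefore increase $d$ and $m-d$ freely.

For (ii), let $k\coloneqq\lfloor d/2\rfloor$ and take all the $K_j$ equal to $2\lfloor(m-2)/(2k)\rfloor$. For large $m$, Theorem~\ref{th:stair} gives $T(d,m)\geq N_0(m/k)^k-O(m^{k-1})$. Theorem~\ref{th:fixed} gives $T(d,m)=O(m^k)$ and $T(4,m)\leq m^2/4+O(m)$.

The upper bound in (i) is Theorem~\ref{th:upper}. The lower bound is trivial if $n\leq3$, so let $n\geq4$. Set $k\coloneqq\lfloor n/2\rfloor-1$ and $M\coloneqq\lfloor m/2\rfloor-2$. Then
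\[
M\geq2k\geq2\,,\qquad2k+2\leq n\,,\qquad2M-2k+1\leq m-n\,.
\]
Consider~\eqref{eq:poly} in dimension $2k$, with $K_j\in\{2\lfloor M/k\rfloor,2\lceil M/k\rceil\}$ summing to $2M$. If $d=n$, we enlarge this program to $d$ variables and $m$ constraints. If $d=m-n$, we enlarge the program of Lemma~\ref{lem:dual} instead. In both cases, $T(d,m)\geq N-1\geq N/\sqrt m$.

We can pass from $\binom{2M}{2k}$ to $\binom mn=\binom md$ in at most five steps in Pascal's triangle. Each step multiplies the value by at most $m$, so $\binom{2M}{2k}\geq m^{-5}\binom md$. Lemma~\ref{lem:binomial} in the appendix completes the proof.
\end{proof}

\section{Conclusion}

We have not determined $T(d,m)$ exactly. Apart from polynomial factors, our bounds differ by at most $(e/2)^{n/2}<1.17^n$, where $n=\min(d,m-d)$. For $m=3d$, for instance, they are $6^{d/2}$ and $6.75^{d/2}$. In fixed dimension $d\geq5$, the order of growth is known but the leading constant is not.

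In~\eqref{eq:poly}, each constraint serves at a single stage. The words of Section~\ref{sec:coding}, in contrast, may contract a constraint at different depths on different parts of the path. Whether a linear program can exploit this freedom appears to be the main question in closing the gap.

\appendix

\section{Proofs and auxiliary statements}\label{app}

\begin{proof}[Proof of Proposition~\ref{prop:tree}]
(i) By Lemma~\ref{lem:split}, the coordinate maxima of the pencil at a node $\sigma$ lie between $\mu_j/(2m)^{|\sigma|}$ and $\mu_j$ on $I_\sigma$. An index removed at a proper prefix of $\sigma$ is $2m$-linear on $I_\sigma$ for the pencil of that prefix. It is therefore $(2m)^{|\sigma|}$-linear for the original pencil. For an index $j$ that has not been removed, and $z\leq z'$ in $J_\sigma$, the relations~\eqref{eq:J} and~\eqref{eq:monotone} give $\mu_j(z)\leq\mu_j(z')\leq2(2m)^{|\sigma|}\mu_j(z)$. Both constants are at most $\kappa$.

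We prove (ii) and (iii) for the tree of an arbitrary adapted pencil, with $(5m^2)^{|\sigma|}$ in place of $\kappa$, by induction on $|\sigma|$. Both are trivial for the empty word. Otherwise, let $i$ be the index removed at the root, and let $\kappa'\coloneqq(5m^2)^{|\sigma|-1}$. The induction hypothesis applies to $\Pi_0$ or $\Pi_1$, according to the first letter of $\sigma$. We omit the argument $z$.

(ii) If the first letter is $1$, then passing to $\Pi_1$ changes neither the contracted indices, nor their maxima, nor the spread. Suppose that the first letter is $0$, and let $\delta$ be the spread on $Q$. On the fiber of $\Pi_0$, the coordinate $X_i$ is constant, so $\sum_{j\neq i}\alpha_jX_j$ has spread at most $\delta$. By induction, $|\alpha_j|\mu_j\leq2m|\alpha_j|\mu^0_j\leq2m\kappa'\delta$ for $j\neq i$. Since $X_i$ ranges over the whole of $[0,\mu_i]$ on $Q$,
\[
|\alpha_i|\mu_i\leq\delta+\sum_{j\neq i}|\alpha_j|\mu_j\leq2m^2\kappa'\delta\,.
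\]

(iii) By homogeneity, it suffices to assume that $|y_j|\leq\mu_j$ for all $j\notin D_\sigma$, and to prove that $|y_j|\leq5m^2\kappa'\mu_j$ for all $j\in D_\sigma$.

Suppose that the first letter is $1$. By induction, $|y_j|\leq\kappa'\mu_j$ for all $j\neq i$. Let $X$ be a center of $Q$. The points $X\pm y/(m\kappa')$ are nonnegative in every coordinate $j\neq i$. They belong to $Q$, because the $i$th inequality is redundant. Hence $|y_i|\leq m\kappa'\mu_i$.

Suppose that the first letter is $0$. Then $i\notin D_\sigma$, so $|y_i|\leq\mu_i$. The difference of two suitable points of $Q$ is a vector $y^\circ\in W$ with $y^\circ_i=\mu_i$ and $|y^\circ_j|\leq\mu_j$ for all $j$. The vector $y'\coloneqq y-(y_i/\mu_i)y^\circ$ lies in the subspace of $\Pi_0$. It satisfies $|y'_j|\leq2\mu_j\leq4m\mu^0_j$ for $j\notin D_\sigma\cup\{i\}$. For $j\in D_\sigma$, induction gives $|y'_j|\leq4m\kappa'\mu^0_j$, and so $|y_j|\leq(4m\kappa'+1)\mu_j$.
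\end{proof}

\begin{lemma}\label{lem:binomial}
Let $M\geq2k\geq2$, let $K_1,\dots,K_k\in\{2\lfloor M/k\rfloor,2\lceil M/k\rceil\}$ have sum $2M$, and let $N$ be their product. Then
\[
N\geq\Big(\frac2e\Big)^k\binom{2M}{2k}^{1/2}\qquad\text{and}\qquad N\geq\binom{2M}{2k}^{0.45}\,.
\]
\end{lemma}

\begin{proof}
Let $\rho\coloneqq M/k\geq2$ and $E\coloneqq\ln\rho+1-1/(2\rho)$. The entropy bound on binomial coefficients gives
\[
\frac1{2k}\ln\binom{2M}{2k}\leq\ln\rho+(\rho-1)\ln\frac\rho{\rho-1}=\ln\rho+1-\sum_{j\geq1}\frac{\rho^{-j}}{j(j+1)}\leq E\,.
\]
The number $\frac1k\ln N$ is the value at $\rho$ of the affine interpolation of $\ln(2\,\cdot)$ between consecutive integers. The interpolation error is at most $1/(8\lfloor\rho\rfloor^2)$, which is at most $1/(2\rho)$ and at most $1/32$. The first estimate gives $\frac1k\ln N\geq E+\ln(2/e)$. The second gives
\[
\tfrac1k\ln N-0.9E\geq\Big(0.1\ln\rho+\frac{0.45}\rho\Big)-\Big(0.9+\frac1{32}-\ln2\Big)\,.
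\]
The first bracket is minimal at $\rho=4.5$, where it exceeds $0.25$. The second one is less than $0.24$.
\end{proof}

\end{document}
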